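# Ellipses and the Square-Root Barrier for Fixed Points of Linear Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sensitivity of the fixed point of a linear deviation, damped by a reset of strength $\lambda$, on an arbitrary $d$-dimensional convex strategy set. The $T^{1/3}$ bound of Pollatos and Marchesi (2026) for linear swap regret in self-play rests on a sensitivity estimate of order $\lambda^{-1/2}$. We show that this order is attained exactly when the strategy set retracts affinely onto an ellipse. Every other set has sensitivity $\mathcal O(\lambda^{-1/2+1/(2d)}\log(1/\lambda))$, and this exponent is optimal in dimensions two and three. A generic smooth symmetric body with positive curvature has exponent exactly $1/4$ in every dimension, and every polytope has bounded sensitivity. The corresponding regret bounds are $\widetilde{\mathcal O}(T^{1/5})$ for generic symmetric bodies and $\mathcal O(\log T)$ for every fixed polyhedral game. The proof tracks the eigenvalues of a deviation one at a time and uses an exterior power to cross the largest spectral gap.

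## 1 Introduction

The reduction of Gordon et al. (2008) minimizes linear swap regret by learning an affine self-map of the strategy set and playing its fixed point. Optimistic analyses of self-play need this fixed point to move slowly when the map does. On a simplex, the required estimate is the entrywise stability of stationary distributions (O'Cinneide, 1993; Anagnostides et al., 2022).

Pollatos and Marchesi (2026) prove such an estimate for treeplexes. For other polytopes they mix the learned map with a constant map, using a weight $\lambda$. This *reset* adds regret of order $\lambda T$ and bounds the sensitivity of the fixed point by order $\lambda^{-1/2}$. Balancing the two terms gives their $T^{1/3}$ rate. The square root comes from a statistical argument whose constant depends only on the dimension, so it does not distinguish one shape from another. We ask what it measures.

> **Q1:** *For which convex strategy sets is the sensitivity really of order $\lambda^{-1/2}$?*

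> **Q2:** *If a set falls short of this order, must it fall short by a power of $\lambda$?*

We answer both questions for all convex bodies. Let $\Phi(K)$ be the set of affine self-maps of $K$, and let $x_A^\lambda$ be the reset fixed point of $A\in\Phi(K)$. The *reset sensitivity* is

$$
\omega_K(\lambda):=\sup\Bigl\{\Bigl\|\tfrac{d}{dt}x^\lambda_{A+tV}\big|_{t=0}\Bigr\| : A\pm V\in\Phi(K)\Bigr\},
$$

measured in the strategy norm of Section 3. A *retract* of $K$ is the image of an idempotent map in $\Phi(K)$. It is *elliptical* if it is a filled two-dimensional ellipse. Let $h(K)\le d$ be the number of distinct positive dimensions of retracts of $K$.

**Theorem 1 (Main results).** *Let $K\subset\mathbb R^d$ be a convex body, $d\ge2$. The following hold as $\lambda\to0$.*

1. *If $K$ has an elliptical retract, then $\omega_K(\lambda)=\Theta(\lambda^{-1/2})$.*
2. *If it has none, then, with $h=h(K)$,*
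$$\omega_K(\lambda)=\mathcal O\bigl(\lambda^{-\frac12+\frac1{2h}}\log(1/\lambda)\bigr).$$
*The same bound holds uniformly for all bodies in a Hausdorff neighborhood of $K$.*
3. *If $\partial K$ is $C^3$ with positive curvature, then $\omega_K(\lambda)=\Omega(\lambda^{-1/4})$. Some body in $\mathbb R^3$ has no elliptical retract and satisfies $\omega_K(\lambda)=\Omega(\lambda^{-1/3})$.*
4. *If $K$ is a polytope, then $\omega_K$ is bounded.*

Thus no body in $\mathbb R^d$ has a sensitivity exponent strictly between $\frac12-\frac1{2d}$ and $\frac12$. For the planar $\ell_p$ ball, the exponent is $0$ when $p\in\{1,\infty\}$, is $1/2$ when $p=2$, and is $1/4$ for every other $p$.

For $d\ge3$, the norms with no norm-one projection of rank between $2$ and $d-1$ form an open dense subset of the Banach–Mazur compactum (Bosznay and Garay, 1986; see Kobos, 2015). Their unit balls have $h\le2$ and no elliptical retract. Every such ball with $C^3$ positively curved boundary therefore has exponent exactly $1/4$.

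The lower bounds apply to every rule that selects a $\lambda$-approximate fixed point. Wherever the exponents above match, no other regularization improves the exponent achieved by the reset.

**Technical overview.** By Cramer's rule, it suffices to find an interval of $t$ on which the determinant of the fixed-point equation for $A+tV$ changes by at most a constant factor. Without an elliptical retract, the eigenvalues of this equation lie in a sector strictly inside the right half-plane. Their moduli $r_1\ge\dots\ge r_d$ are then controlled by the coefficients of the characteristic polynomial, which are nonnegative polynomials in $t$.

An elementary inequality passes from $r_k$ to $r_{k+1}$ while shrinking the interval by a factor $\sqrt{r_{k+1}/r_k}$. These factors multiply to $\sqrt{r_d}$, which recovers the square root. The saving comes from making one of these steps at only logarithmic cost. We combine all the slow eigenvalues into one eigenvalue of an exterior power and bound its change by a likelihood-ratio argument. Large spectral gaps occur only at dimensions of retracts, so one gap accounts for a $1/h$ share of the total exponent.

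**Table 1.** Sensitivity and self-play regret. Constants depend on the strategy sets and the number of players. Tildes hide logarithms of $1/\lambda$ or $T$.

| Strategy sets | Reference | Sensitivity | Regret |
|---|---|---|---|
| Treeplexes | Pollatos and Marchesi (2026) | $\mathcal O(1)$ | $\mathcal O(\log T)$ |
| Polytopes | Pollatos and Marchesi (2026) | $\mathcal O(\lambda^{-1/2})$ | $\widetilde{\mathcal O}(T^{1/3})$ |
| Polytopes | This work | $\mathcal O(1)$ | $\mathcal O(\log T)$ |
| Generic smooth symmetric | This work | $\widetilde\Theta(\lambda^{-1/4})$ | $\widetilde{\mathcal O}(T^{1/5})$ |
| No elliptical retract | This work | $\widetilde{\mathcal O}(\lambda^{-(h-1)/(2h)})$ | $\widetilde{\mathcal O}(T^{(h-1)/(3h-1)})$ |
| Elliptical retract | This work | $\Theta(\lambda^{-1/2})$ | $\widetilde{\mathcal O}(T^{1/3})$ |

## 2 Further Related Work

**Linear swap regret.** On general convex sets, efficient algorithms achieve regret of order $\sqrt T$ against an adversary (Daskalakis et al., 2025; Anagnostides et al., 2026). Our self-play bounds use the algorithm and the stability-to-regret theorem of Pollatos and Marchesi (2026). We also use their representation of the reset fixed point by random compositions, and their use of Bernstein's inequality on a Cramer quotient.

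**Detecting a biased coin.** The map $A+tV$ is the average transition of an automaton that reads a coin of bias $t$. Hellman and Cover (1970) bound the sensitivity of classical finite automata. Aaronson and Drucker (2011) show that a single qubit evades this bound by combining small rotations with rare measurements. Our lower bound for the ellipse is their construction in affine form, and Theorem 1(2) is a converse to it. Bounding sensitivity by writing a map as a mixture of two others is the classical simulation method of quantum metrology (Demkowicz-Dobrzański et al., 2012).

**Spectra of contractions.** Lyubich (1970) showed that a finite-dimensional real normed space has a contraction with a unimodular eigenvalue of infinite order exactly when it contains a contractively complemented Euclidean plane. Lemma 6(a) adapts this criterion to affine maps. Our argument for polytopes adapts the invariant-polygon method of Dmitriev and Dynkin (1946) to a matrix pencil. Lemma 7 uses a polynomial version of the inequality of Glaeser (1963) for nonnegative functions.

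## 3 Preliminaries

**Strategy sets and deviations.** A convex body $K\subset\mathbb R^d$ is compact and convex with nonempty interior. The set $\Phi(K)$ is compact, convex and closed under composition. The *strategy norm* has unit ball $K-K$. Equivalently,

$$\|u-v\|=\sup\{|f(u)-f(v)| : f:K\to[-\tfrac12,\tfrac12]\text{ affine}\}.$$

We write $A^\circ$ for the linear part of an affine map $A$. If $A\in\Phi(K)$, then $\|A^\circ\|\le1$.

**Reset fixed points.** Fix $q\in K$ and $0<\lambda\le1/2$. The point $x_A^\lambda$ is the unique solution of $x=(1-\lambda)Ax+\lambda q$. All our estimates are uniform in $q$. Call $x\in K$ a *$\lambda$-fixed point* of $A$ if $\|Ax-x\|\le\lambda$. The point $x_A^\lambda$ is one.

If $A\pm V\in\Phi(K)$ and $|t|\le1/2$, then $A+tV\pm V/2\in\Phi(K)$. Integration gives

$$\|x^\lambda_{A+tV}-x^\lambda_A\|\le2|t|\,\omega_K(\lambda)\qquad(|t|\le\tfrac12).\tag{1}$$

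**Games.** Each of $n$ players has a convex body $K_i$ and a multi-affine loss $L_i$ with values in $[-1,1]$. After round $t$, player $i$ observes the linear part $\ell_i^t$ of its loss. Its linear swap regret is

$$\operatorname{LinReg}_i(T)=\max_{\phi\in\Phi(K_i)}\sum_{t\le T}\langle\ell_i^t,x_i^t-\phi(x_i^t)\rangle .$$

## 4 Algorithmic Framework

We use the ORBITS algorithm of Pollatos and Marchesi (2026), allowing any $\nu_i$-self-concordant barrier $R_i$ on a compact convex domain $\mathcal Z_i$ that maps affinely onto $\Phi(K_i)$. For a polytope with $m_i$ inequalities, their nonnegative matrix lift has $\nu_i=m_i^2$. For a general body, one can take $\mathcal Z_i=\Phi(K_i)$ with the universal barrier (Nesterov and Nemirovskii, 1994).

Starting from $c_i^0=0$, player $i$ repeats three steps.

1. Choose $A_i^t\in\mathcal Z_i$ minimizing $\gamma R_i+\sum_{\tau<t}c_i^\tau+c_i^{t-1}$.
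2. Play $x_i^t=x^\lambda_{A_i^t}$ and observe $\ell_i^t$.
3. Set $c_i^t(A)=(1-\lambda)\langle\ell_i^t,Ax_i^t\rangle$.

**Proposition 2 (Sensitivity-to-regret).** *If $\omega_{K_i}(\lambda)\le\omega$ for all $i$ and $\gamma=40n(1+\omega)$, then in self-play every player satisfies*

$$\operatorname{LinReg}_i(T)\le\gamma\Bigl(\sum_j\nu_j\Bigr)\log(T+1)+\frac{4n}{\gamma}+2n(\lambda T+1).$$

*Proof.* Write $D_R$ for Bregman divergence. Theorem 4 of Pollatos and Marchesi (2026) gives this bound whenever $\|x_B^\lambda-x_A^\lambda\|^2\le C_*D_R(B,A)$ for all interior $A,B$, and $\gamma^2\ge128n^2C_*$.

That theorem is stated for the log barrier. Its proof, in their Appendix H, uses only two special properties of the barrier. First, the Dikin ellipsoid at each interior point lies in the domain. Second, $R((1-\varepsilon)C+\varepsilon A_c)-R(A_c)\le\nu\log(1/\varepsilon)$, where $A_c$ minimizes $R$. Both hold for every $\nu$-self-concordant barrier (Nesterov and Nemirovskii, 1994). The proof makes no other use of polyhedrality.

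Let $r$ be the Hessian norm of $B-A$ at $A$. Self-concordance gives

$$D_R(B,A)\ge r-\log(1+r)\ge\tfrac13\min\{r,\tfrac12\}^2,$$

and $A\pm(B-A)/r$ is feasible. If $r\le1/2$, then (1) gives $\|x_B^\lambda-x_A^\lambda\|\le2r\omega$. Otherwise this distance is at most one. Hence $C_*=12(1+\omega^2)$ works. ∎

## 5 Sensitivity Analysis

Throughout Sections 5.1–5.3, fix $\lambda$ and $A\pm V\in\Phi(K)$, and write

$$x_t=x^\lambda_{A+tV},\qquad B_t=(1-\lambda)(A+tV)+\lambda q,\qquad M(t)=\tfrac12(I-B_t^\circ).$$

For $t\in[-1,1]$ we have $B_t\in\Phi(K)$ and $\|B_t^\circ\|\le1-\lambda$. In particular, $\det M(t)>0$.

### 5.1 General bounds

**Lemma 3 (Square-root bound).** *Every convex body satisfies $\omega_K(\lambda)\le\frac12\lambda^{-1/2}$.*

*Proof.* Let $\sigma_1,\sigma_2,\dots$ be independent signs of mean $t$. Independently, let $\Pr(N=j)=\lambda(1-\lambda)^j$ for $j\ge0$. Apply the maps $A+\sigma_1V,\dots,A+\sigma_NV$ in turn to $q$, and call the result $X$. Its mean solves the reset equation, so $\mathbb E_tX=x_t$. For affine $f$ with $|f|\le1/2$ on $K$, termwise differentiation and Cauchy–Schwarz give

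$$\Bigl|\tfrac d{dt}f(x_t)\big|_{t=0}\Bigr|=\Bigl|\mathbb E_0\Bigl[f(X)\sum_{i\le N}\sigma_i\Bigr]\Bigr|\le\tfrac12\sqrt{\mathbb EN}\le\tfrac12\lambda^{-1/2}.\qquad∎$$

**Lemma 4 (Determinant criterion).** *If $\det M(t)\le Q\det M(0)$ for $|t|\le\delta$, where $0<\delta\le1$, then $\|x_0'\|\le dQ/\delta$.*

*Proof.* Take $f$ as above. Cramer's rule gives $f(x_t)=p(t)/\rho(t)$, where $\rho=\det M$ and both polynomials have degree at most $d$. On $[-\delta,\delta]$ we have $|p|\le\rho/2\le Q\rho(0)/2$. Bernstein's inequality at the midpoint gives

$$|p'(0)|\le \frac{dQ\rho(0)}{2\delta},\qquad|\rho'(0)|\le\frac{dQ\rho(0)}{\delta}.$$

The quotient rule completes the proof. ∎

### 5.2 Polytopes: bounded sensitivity

For a polytope $K$, consider the largest number of edges of a central planar section of $K-K$, and the largest number of edges of a planar linear image of $K-K$. Let $s(K)$ be the smaller of these two numbers.

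**Theorem 5 (Polyhedral stability).** *Every polytope satisfies $\omega_K(\lambda)\le2d^2s(K)$.*

*Proof.* Put $s=s(K)\ge4$. Suppose first that all central planar sections have at most $s$ edges. We show that $\det M$ has no complex zero with $|t|<\pi/s$.

Such a zero cannot be real. For a nonreal zero $t$, some nonzero $z\in\mathbb C^d$ satisfies

$$M(-1)z=-\tau M(1)z,\qquad\tau=\frac{1+t}{1-t}\notin\mathbb R.$$

Since $M(1)$ is invertible, the real and imaginary parts of $z$ are linearly independent. Thus $z_\theta=\operatorname{Re}(e^{i\theta}z)$ winds once around the origin in a plane.

One edge of the corresponding section accounts for an interval of $\theta$ of length at least $2\pi/s$. Hence a single norm-one functional $f$ satisfies $f(z_\theta)=\|z_\theta\|$ on that interval. Since $\|B_{\pm1}^\circ\|<1$, we have $f(M(\pm1)z_\theta)>0$ there. Both complex numbers $f(M(\pm1)z)$ therefore lie in one sector of opening at most $\pi-2\pi/s$. It follows that $|\arg\tau|\ge2\pi/s$. But $|\arg\tau|\le2\arctan|t|<2\pi/s$, a contradiction.

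If the bound $s$ comes from planar images, apply the same argument to the transposes in the dual norm. Sections of the dual ball are polar to images of $K-K$.

Factoring the determinant now gives $\det M(t)\le(1+\frac1{2d})^d\det M(0)\le2\det M(0)$ for $|t|\le\pi/(2ds)$. Lemma 4 applies. ∎

The parameter $s$ is polynomially bounded for several standard families.

- A centrally symmetric polytope with $m$ facets has $s\le m$.
- A polytope with $e$ edge directions has $s\le2e$. In particular, matroid base polytopes on $N$ elements have $s\le N^2$.
- The Birkhoff polytope of $N\times N$ doubly stochastic matrices has $s\le4N^2$.

For the last claim, $K-K$ consists of the matrices $z$ with zero margins whose rows and columns have $\ell_1$ norm at most two. Indeed, the positive part of such a $z$ is dominated by a doubly stochastic matrix $x$, and then $x-z$ is also doubly stochastic. On a plane, each of the $2N$ row and column norms has at most $2N$ linear pieces.

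### 5.3 Bodies without elliptical retracts: a power saving

We first record the two spectral consequences of the geometry.

**Lemma 6 (Sector and gap conditions).** *Suppose $K$ has no elliptical retract. There are $\alpha\in(0,1)$ and a Hausdorff neighborhood of $K$ such that the following holds for every body $K'$ in that neighborhood and every $B\in\Phi(K')$. Let $\xi_1,\dots,\xi_d$ be the eigenvalues of $\frac12(I-B^\circ)$, with moduli $r_1\ge\dots\ge r_d$.*

*(a) We have $\operatorname{Re}\xi_i\ge\alpha r_i$ and $1-r_i\le|1-\xi_i|\le e^{-\alpha r_i/2}$.*

*(b) If $1\le k<d$ and $K$ has no retract of dimension $d-k$, then $r_{k+1}\ge\alpha r_k$.*

If either condition failed, suitable powers of deviations would converge to a map that produces the forbidden retract. Appendix A gives the proof.

In the rest of this subsection, the body may be any $K'$ in this neighborhood. Positive constants $c,C$ depend only on $d$ and $\alpha$. Let $\xi_i(t)$ and $r_i(t)$ refer to $M(t)$. Write $r_i=r_i(0)$, and set $r_0(t)=1$. Note that $\lambda/2\le r_i(t)\le1$.

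Let $e_k(t)$ be the coefficient of $z^k$ in $\det(I+zM(t))$. It is a polynomial in $t$ of degree at most $k$. A conjugate pair of eigenvalues contributes the factor $1+2z\operatorname{Re}\xi+z^2|\xi|^2$, which dominates $(1+\alpha|\xi|z)^2$ coefficientwise. Real eigenvalues are positive. Consequently

$$\alpha^k\,r_1(t)\cdots r_k(t)\le e_k(t)\le\binom dk r_1(t)\cdots r_k(t).\tag{2}$$

Say that $k$ modes are *steady on radius $\delta$* if $cr_i\le r_i(t)\le Cr_i$ for all $i\le k$ and $|t|\le\delta$. The constants in this definition will be enlarged only a bounded number of times. Zero modes are steady on radius one.

**Lemma 7 (Adding one mode).** *Suppose $k<d$ modes are steady on radius $\delta\le1$, and $r_{k+1}(t)\le Qr_{k+1}$ there, with $Q\ge1$. Then $k+1$ modes are steady on radius $c\delta/\sqrt Q$.*

*Proof.* Put $p=e_{k+1}$. By (2), $0\le p\le CQp(0)$ on $[-\delta,\delta]$. Markov's inequality for polynomials gives $|p''|\le CQp(0)/\delta^2$ there. Taylor's formula and nonnegativity at $t=\pm\delta/\sqrt Q$ then give $|p'(0)|\le Cp(0)\sqrt Q/\delta$.

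Hence $|p(t)-p(0)|\le p(0)/2$ for $|t|\le c\delta/\sqrt Q$. The first $k$ modes are steady on this interval, so (2) shows that mode $k+1$ is steady too. ∎

We can always take $Q=Cr_k/r_{k+1}$, because $r_{k+1}(t)\le r_k(t)$. Thus adding a mode multiplies the radius by $c\sqrt{r_{k+1}/r_k}$. By induction,

$$k\text{ modes are steady on radius }c\sqrt{r_k}.\tag{3}$$

The next lemma gains one mode over (3), at logarithmic cost. Put $\Lambda=\log(2/\lambda)>1$.

**Lemma 8 (Crossing a gap).** *For every $0\le k<d$, the first $k+1$ modes are steady on radius $c\sqrt{r_k}/\Lambda$.*

*Proof.* Set $j=d-k$, $D=\binom dj$ and $\varepsilon=r_{k+1}$. Note that $e^{-\Lambda}\le\varepsilon$. By (3) and Lemma 6(a), there is a constant $c_1\in(0,1]$ with

$$|1-\xi_i(t)|\le e^{-c_1r_k}\qquad(i\le k,\ |t|\le c\sqrt{r_k}).\tag{4}$$

Let $N=\lceil\Lambda/(c_1r_k)\rceil$ and $C_2=5jD+2^D$. If $N\varepsilon\ge1/(2C_2)$, then $r_{k+1}\ge cr_k/\Lambda$, and the claim follows from (3). Assume therefore that $N\varepsilon<1/(2C_2)$. In particular $\varepsilon<r_k$.

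*The exterior power.* The matrix $U(t)=I-M(t)$ is a contraction for $|t|\le1$ and is affine in $t$. Equip $(\mathbb R^d)^{\otimes j}$ with the projective tensor norm, so that tensor products of contractions are contractions. Let $W(t)$ be the restriction of $U(t)^{\otimes j}$ to the $D$-dimensional space of alternating tensors.

The eigenvalues of $W(t)$ are the products of $j$ of the numbers $1-\xi_i(t)$. One of them is

$$\rho(t)=\prod_{i>k}(1-\xi_i(t)).$$

Each of the others contains a factor with $i\le k$, so it satisfies the bound in (4).

Since $\varepsilon<r_k$, the eigenvalues $\xi_i(0)$ with $i>k$ are closed under conjugation. Hence $\rho(0)$ is real, and $\rho(0)\ge(1-\varepsilon)^j$. Choose a real unit eigenvector $x$ of $W(0)$ for $\rho(0)$. Choose a norm-one functional $f$ on the full tensor space with $f(x)=1$.

*Change of measure.* Draw $m=jDN$ independent signs of mean $t$, and let $S$ be their sum. Divide them into $j$ groups of size $DN$. Let $U_a$ be the ordered product of the matrices $U(\sigma)$ over group $a$, and define

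$$g=1-f\bigl((U_1\otimes\cdots\otimes U_j)x\bigr)\in[0,2].$$

Independence gives $\mathbb E_tg=1-f(W(t)^{DN}x)$. In particular, $\mathbb E_0g=1-\rho(0)^{DN}\le m\varepsilon$.

The likelihood ratio of bias $t$ to bias zero is $\prod(1+t\sigma)\le e^{tS}$. Suppose $0<|t|\le(8m\Lambda)^{-1/2}$. Then $t\,\mathbb E_tS=mt^2\le1/2$, and Hoeffding's inequality gives

$$\Pr\nolimits_t(tS>1)\le\exp\bigl(-1/(8mt^2)\bigr)\le e^{-\Lambda}\le\varepsilon.$$

Splitting the expectation on this event and using $g\ge0$, we obtain

$$1-f(W(t)^{DN}x)\le e\,\mathbb E_0g+2\varepsilon\le5m\varepsilon.\tag{5}$$

Both (4) and (5) hold for $|t|\le c\sqrt{r_k}/\Lambda$.

*Recovering the eigenvalue.* Put $Z=W(t)^N$. Its eigenvalues are $\rho(t)^N$ and numbers $\eta_1,\dots,\eta_{D-1}$ of modulus at most $e^{-\Lambda}\le\varepsilon$. By Cayley–Hamilton,

$$(Z-\rho(t)^NI)\prod_a(Z-\eta_aI)=0.$$

Expand the product, and use $|f(Z^bx)|\le1$ for all $b\ge0$. This gives

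$$\bigl|f(Z^Dx)-\rho(t)^Nf(Z^{D-1}x)\bigr|\le2^D\varepsilon.$$

Together with (5), it follows that

$$|\rho(t)|^N\ge1-C_2N\varepsilon\ge e^{-2C_2N\varepsilon}.$$

On the other hand, Lemma 6(a) gives $|\rho(t)|\le e^{-\alpha r_{k+1}(t)/2}$. Therefore $r_{k+1}(t)\le(4C_2/\alpha)\,r_{k+1}$. Lemma 7, applied with a constant $Q$, completes the proof. ∎

*Proof of Theorem 1(2).* The ratios $r_k/r_{k+1}$ for $0\le k<d$ have product $1/r_d$. Exactly $h$ of these indices have $d-k$ equal to the dimension of a retract of $K$, and $k=0$ is among them. For every other index, Lemma 6(b) bounds the ratio by $1/\alpha$. Hence some $k$ satisfies

$$r_k/r_{k+1}\ge c\,r_d^{-1/h}.$$

Apply Lemma 8 at this index, and add the remaining modes by Lemma 7. All $d$ modes are then steady on radius

$$\delta=c\,\frac{\sqrt{r_k}}{\Lambda}\sqrt{\frac{r_d}{r_{k+1}}}\ \ge\ \frac{c\,r_d^{\frac12-\frac1{2h}}}{\Lambda}\ \ge\ \frac{c\,\lambda^{\frac12-\frac1{2h}}}{\Lambda}.$$

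On this interval $\det M(t)\le C\det M(0)$. Lemma 4 gives the result. ∎

### 5.4 Lower bounds for every selection rule

Say that $K$ *separates at exponent $\kappa$* if there is $c>0$ with the following property. For every small $\lambda$, there are $A\pm V\in\Phi(K)$ and $0<t\le\lambda^\kappa/c$ such that each $\lambda$-fixed point of $A$ is at distance at least $c$ from each $\lambda$-fixed point of $A+tV$.

Any rule that selects $\lambda$-fixed points must then move a constant distance between these two maps. By (1), $\omega_K(\lambda)=\Omega(\lambda^{-\kappa})$.

**Proposition 9 (Separation).**

*(a) A body with an elliptical retract separates at exponent $1/2$.*

*(b) Suppose two distinct parallel supporting hyperplanes touch $K$ at points near which $\partial K$ is $C^3$ with positive curvature. Then $K$ separates at exponent $1/4$.*

*(c) Some smooth, centrally symmetric body in $\mathbb R^3$ has no elliptical retract and separates at exponent $1/3$.*

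Each construction lets the bias $t$ select the direction of a small rotation, exact or approximate. In (a), the rotation needs no additional damping. In (b), it is tangent to the boundary only at two points, so we damp the directions transverse to their chord. In (c), a slightly tilted damping direction transfers the rotation to a third, slower mode. Appendix B gives the details.

Proposition 9, Lemma 3 and Theorem 5 prove the remaining parts of Theorem 1. Part (b) also covers the planar $\ell_p$ balls with $1<p<\infty$, using their boundary points on a diagonal.

### 5.5 Parameter choice and regret

**Corollary 10 (Self-play rates).** *With suitable parameters, the algorithm of Section 4 has the following guarantees for every player.*

1. *For arbitrary convex bodies, $\operatorname{LinReg}_i(T)=\mathcal O(T^{1/3}\log T)$.*
2. *If no strategy set has an elliptical retract and all have $h(K_i)\le h$, then $\operatorname{LinReg}_i(T)=\mathcal O(T^{(h-1)/(3h-1)}\log^2T)$.*
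3. *For polytopes with at most $m$ inequalities, dimension at most $d$ and $s(K_i)\le s$, we have $\operatorname{LinReg}_i(T)=\mathcal O(n^2m^2d^2s\log T)$.*

*Proof.* Apply Proposition 2 with $\lambda=T^{-2/3}$, $\lambda=T^{-2h/(3h-1)}$ and $\lambda=1/T$, respectively. ∎

Part 3 uses the original ORBITS update, with only its parameters changed. Its constant is polynomial for Birkhoff polytopes and for centrally symmetric polytopes given by inequalities. For general convex bodies we make no running-time claim.

## 6 Conclusion

The square-root sensitivity of a reset fixed point has a single geometric cause, an elliptical retract. In its absence the exponent drops by at least $1/(2d)$. Generic smooth symmetric bodies have exponent $1/4$, and polytopes have exponent zero.

We have not determined the largest exponent of a body without elliptical retracts when $d\ge4$, or whether the logarithm in Theorem 1(2) is necessary. Our lower bounds concern the selection of fixed points and are not regret lower bounds. Finally, we give no polynomial bound on $s(K)$ in terms of the description length, so Corollary 10 does not settle the question of Pollatos and Marchesi about polylogarithmic regret with polynomial constants on all polytopes.

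## A Proof of the Sector and Gap Conditions

If $K_\nu\to K$, then any sequence of maps in $\Phi(K_\nu)$ has bounded coefficients, and each of its limit points lies in $\Phi(K)$. We argue by contradiction along such sequences, passing to subsequences as needed.

**Part (a).** Every eigenvalue $1-2\xi$ of $B^\circ$ has modulus at most one. Equivalently, $|\xi|^2\le\operatorname{Re}\xi$. Suppose $\operatorname{Re}\xi_\nu/|\xi_\nu|\to0$ for nonzero eigenvalues associated with maps $B_\nu$. Then $\xi_\nu\to0$. With $N_\nu=\lceil1/(2|\xi_\nu|)\rceil$, we have $(1-2\xi_\nu)^{N_\nu}\to e^{\pm i}$. Thus $B_\nu^{N_\nu}$ converges to some $\phi\in\Phi(K)$ whose linear part has the eigenvalue $e^{i}$, which is not a root of unity.

Place the origin at a fixed point of $\phi$. Its powers are bounded, so $\mathbb R^d=Y\oplus Y'$, where $\phi|_Y$ is semisimple with unimodular spectrum and $\phi^N|_{Y'}\to0$. A subsequence of the powers converges to the projection onto $Y$. Hence $K_1=K\cap Y$ is a retract with nonempty interior in $Y$.

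The closure of the powers of $\phi|_Y$ is an infinite compact linear group preserving $K_1$. It therefore contains a circle subgroup $\{g_\theta\}$. Decompose $Y=Y_0\oplus\bigoplus_{w\ge1}Y_w$, where $g_\theta$ fixes $Y_0$ and acts as $e^{iw\theta}$ on $Y_w$ for a suitable complex structure. Let $w$ be the largest weight that occurs. The average of the maps $g_{2\pi a/w}$, $0\le a<w$, retracts $K_1$ onto $K_2=K_1\cap(Y_0\oplus Y_w)$.

Fix a Hermitian norm on $Y_w$, and choose $(y_0,z_0)\in K_2$ maximizing $|z_0|$. Then $z_0\ne0$. The disc $\{(y_0,\zeta z_0):|\zeta|\le1\}$ is the convex hull of an orbit, so it lies in $K_2$. The map

$$(y,z)\mapsto\Bigl(y_0,\frac{\langle z,z_0\rangle}{|z_0|^2}z_0\Bigr)$$

retracts $K_2$ onto this disc. Composing the three retractions gives an elliptical retract of $K$, a contradiction.

Thus $\operatorname{Re}\xi\ge\alpha|\xi|$ throughout some neighborhood. The remaining inequalities follow from the triangle inequality and

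$$|1-\xi|^2=1-2\operatorname{Re}\xi+|\xi|^2\le1-\alpha|\xi|.$$

**Part (b).** Suppose $r_{k+1}/r_k\to0$ along a sequence $B_\nu$. Choose integers $N_\nu$ with $N_\nu r_k\to\infty$ and $N_\nu r_{k+1}\to0$. The maps $(\frac12(\mathrm{id}+B_\nu))^{N_\nu}$ converge to some $\psi\in\Phi(K)$. By (a), its linear part has eigenvalue zero with multiplicity $k$ and eigenvalue one with multiplicity $d-k$.

Place the origin at a fixed point of $\psi$. Since its powers are bounded, the eigenvalue one is semisimple. Hence $\psi^d$ is a projection of rank $d-k$, and $K$ has a retract of that dimension. This is a contradiction. Decreasing $\alpha$ and the neighborhood makes (a) and (b) hold together. ∎

## B Proof of the Separation Bounds

Write $A_t=A+tV$. All norms on the fixed ambient space are equivalent. In (b) and (c) we use Nagumo's invariance theorem: the forward flow of an affine vector field preserves a convex body if the field has nonpositive inner product with every outer normal at every boundary point.

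### B.1 An elliptical retract

Let $e$ be the retraction, and identify its image with the unit disc in $\mathbb C$. For small $\theta>0$, define

$$A_{\pm1}(x)=(1-\theta^2)e^{\pm i\theta}e(x)+\theta^2.$$

These maps send $K$ into the disc. Take $\lambda=\eta\theta^2$ and $t=\tau\theta$, with $\tau\in\{0,1\}$. If $x$ is a $\lambda$-fixed point of $A_t$, applying $e$ shows that $z=e(x)$ satisfies

$$\theta^2\bigl[1-(\tfrac32-i\tau)z\bigr]=\mathcal O(\eta\theta^2+\theta^4).$$

Hence $z=(\frac32-i\tau)^{-1}+\mathcal O(\eta)+o(1)$. For a sufficiently small fixed $\eta$, the two values of $\tau$ give separated points. Since $\theta\asymp\lambda^{1/2}$, this proves (a). ∎

### B.2 Two curved points

Choose affine coordinates $(v,y)\in\mathbb R^{d-1}\times\mathbb R$ in which the supporting hyperplanes are $y=0$ and $y=1$, and the contact points are $(0,0)$ and $(0,1)$. Near these points the boundary has equations $y=\psi_0(v)$ and $y=1-\psi_1(v)$. The Hessians $Q_0,Q_1$ of $\psi_0,\psi_1$ at zero are positive definite. Fix $u\ne0$ and define

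$$w(y)=(1-y)Q_0^{-1}u-yQ_1^{-1}u,\qquad F(v,y)=(-v,0),\qquad G(v,y)=(w(y),\langle u,v\rangle).$$

Near the contact points, the outer normals are $(\nabla\psi_0,-1)$ and $(\nabla\psi_1,1)$. Their inner products with $F$ are at most $-c|v|^2$. Their inner products with $G$ are $\mathcal O(|v|^2)$, because the choice of $w$ cancels the linear terms.

At every other boundary point $x=(v,y)$, the point $x+F(x)=(0,y)$ is interior. Thus $F$ has strictly negative inner product with every outer normal there. By compactness, for some fixed $a>0$ both fields $F\pm aG$ satisfy the invariance condition.

Let $\phi^\pm\in\Phi(K)$ be their flows at time $\mu$. For a large constant $b$, set

$$A_{\pm1}=(1-b\mu^2)\phi^\pm,\qquad\lambda=\mu^2.$$

These maps lie in $\Phi(K)$ because $0\in K$. For $b\mu\le1$, every $\lambda$-fixed point $x$ of $A_t$ satisfies

$$F(x)+taG(x)-b\mu x=\mathcal O(\mu),$$

with an implied constant independent of $b$.

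Take $t=\tau\sqrt{b\mu}/a$, with $\tau\in\{0,1\}$. The first component gives $v=ta\,w(y)+\mathcal O(b\mu)$. Substitute this into the last component and divide by $b\mu$ to obtain

$$\tau^2\langle u,w(y)\rangle-y=\mathcal O(1/b)+o(1).$$

For $\tau=0$, this forces $y=\mathcal O(1/b)+o(1)$. For $\tau=1$, the left side is a fixed affine function of $y$ whose value at zero is $\langle u,Q_0^{-1}u\rangle>0$. For large $b$, this forces $y\ge c$ with $c>0$ independent of $b$. The two sets are therefore separated, and $\sqrt{b\mu}/a\asymp\lambda^{1/4}$. ∎

### B.3 A three-dimensional body

**The body.** Let $\chi_1,\chi_2$ be smooth, even, nonnegative functions that are positive exactly on $\{|s|>1/2\}$ and $\{0.70<|s|<0.71\}$, respectively. With $|\cdot|$ denoting the Euclidean norm, put

$$H_1(x)=|x|^2\chi_1(x_1/|x|),\qquad H_2(x)=|x|^2\chi_2(x_3/|x|),$$

$$K=\{x:|x|^2+\epsilon(H_1(x)+H_2(x))\le1\}.$$

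For small $\epsilon>0$, this is a smooth, positively curved, symmetric convex body containing $e_3$. The linear part of a retraction is a contractive projection, so every retract is a translate of a central section. It suffices to show that no central planar section is an ellipse.

Every great circle contains a point where $H_1+H_2>0$. Indeed, if $|x_1|\le1/2$ along the circle, then its unit normal has third coordinate at most $1/2$ in absolute value. The circle then reaches both $|x_3|\ge\sqrt3/2$ and $x_3=0$, so it crosses the band where $H_2>0$.

Every great circle also contains an arc where $H_1+H_2=0$. Take the arc of length $\pi/3$ centered at a point with $x_1=0$. On it, $H_1=0$. The sum of the values of $x_3$ at its endpoints is $\sqrt3$ times the value at its midpoint. Since $\sqrt3\cdot0.71<1.40$, the arc cannot lie in $\{0.70\le|x_3|\le0.71\}$. Hence $H_2$ vanishes on a subarc.

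The boundary of each central planar section thus contains an arc of the unit circle without being that circle. It is not an ellipse.

**The deviations.** For $0<a\le1$ and small $\mu>0$, define

$$Jx=(-x_2,x_1,0),\qquad w=e_1-\sqrt\mu\,e_3,\qquad P=\mu ww^\top+\mu^2e_2e_2^\top,\qquad N_\pm=P\mp a\mu J.$$

We check that the flows $\dot x=-N_\pm x$ preserve $K$. By homogeneity, take $|x|=1$. Put

$$E=\langle x,N_\pm x\rangle=\mu\langle w,x\rangle^2+\mu^2x_2^2.$$

On the support of $H_1$ we have $E\ge c\mu$ and $|N_\pm x|\le C\mu$. Hence $|\langle\nabla H_1,N_\pm x\rangle|\le CE$.

The function $H_2$ is invariant under rotation about the third axis. Therefore $\langle\nabla H_2,Jx\rangle=0$ and $|\partial_1H_2|\le C|x_1|\le C(|\langle w,x\rangle|+\sqrt\mu)$. It follows that

$$|\langle\nabla H_2,N_\pm x\rangle|\le C\bigl(\mu\langle w,x\rangle^2+\mu^2\bigr).$$

On the support of $H_2$ we have $x_1^2+x_2^2\ge0.49$, so $E\ge c\mu^2$. The last bound is thus also at most $CE$.

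The defining function of $K$ consequently decreases at rate at least $(2-C\epsilon)E\ge0$. Here $C$ is independent of $a$ and $\mu$, so one small $\epsilon$ works for all of them. We obtain deviations

$$A_{\pm1}(x)=(1-\mu^3)e^{-N_\pm}x+\mu^3e_3.$$

**The fixed points.** Work in the orthonormal basis

$$b_1=w/|w|,\qquad b_2=e_2,\qquad b_3=(e_3+\sqrt\mu\,e_1)/|w|.$$

In this basis $P=\operatorname{diag}(\mu(1+\mu),\mu^2,0)$. The matrix $\mu J$ is antisymmetric, and its entries in positions $(2,1)$, $(2,3)$ and $(1,3)$ are $\mu/|w|$, $\mu^{3/2}/|w|$ and zero.

Put $S=\operatorname{diag}(\mu^{1/2},\mu,\mu^{3/2})$. Both $N_\pm S^{-1}$ and $S^{-1}N_\pm$ have norm $\mathcal O(a+\sqrt\mu)$. Also,

$$e^{-N_\pm}=I-N_\pm+N_\pm Y_\pm N_\pm$$

with $Y_\pm$ bounded. For $t=\tau\mu/a$ and $\tau\in\{0,1\}$, these formulas give

$$S^{-1}(I-A_t^\circ)S^{-1}=\begin{pmatrix}1&0&0\\0&1&-\tau\\0&\tau&1\end{pmatrix}+\mathcal O(a^2)+o(1).\tag{6}$$

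Take $\lambda=\eta\mu^3$. A $\lambda$-fixed point satisfies $(I-A_t^\circ)x=\mu^3e_3+\mathcal O(\eta\mu^3)$. Multiply this equation by $\mu^{-3/2}S^{-1}$. The matrix in (6) then sends $\mu^{-3/2}Sx$ to $b_3+\mathcal O(\eta)+o(1)$. Inverting that matrix and reading the third coordinate yields

$$\langle x,b_3\rangle=\frac1{1+\tau^2}+\mathcal O(a^2+\eta)+o(1).$$

For sufficiently small fixed $a$ and $\eta$, the two values of $\tau$ give separated points. Since $\mu/a\asymp\lambda^{1/3}$, this proves (c). ∎
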